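\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{Necessary and Sufficient Conditions for Practical Local Exponential Stability of the Feedback-based Safe Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the feedback-based safe gradient flow, a controller that steers distributed energy resources toward a solution of an AC optimal power flow problem from noisy voltage measurements and an approximate Jacobian. Its practical local exponential stability is known under linear independence of the active constraints, strict complementarity, and sign conditions on several Hessians. For twice continuously differentiable problems with regular device limits, and for small errors, we show that this property holds if and only if the Mangasarian--Fromovitz constraint qualification and quadratic growth hold. Under these two conditions, we give a decay rate and bound the residual error by a linear term plus a multiple of the square root of the measurement error. Allowing also for errors in the cost gradient, we show that a purely linear bound can be achieved by tuning the barrier gain exactly when a min--max curvature of the Lagrangian is positive. When the voltage multipliers are unique and the barrier gain is at least the curvature of the problem, we determine the worst-case asymptotic effect of Jacobian errors to first order. Closed-form examples, including a two-bus AC feeder, show that the square-root term does occur, and that some restriction on the barrier gain is needed to remove it.
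\end{abstract}

\section{Introduction}

This work concerns the real-time operation of distribution systems that host inverter-interfaced distributed energy resources (DERs). Feedback optimization treats the grid as a solver of its own power flow equations: the operator measures voltages and moves the power setpoints toward a solution of an AC optimal power flow (OPF) problem~\cite{bolognani,dallanese}. The measurements are noisy and the sensitivities come from an approximate model. One therefore needs to know which solutions attract the closed loop, how fast, and how far the errors can displace it.

Colot, Chen, Corn\'elusse, Cort\'es, and Dall'Anese~\cite{colot} introduced the feedback-based safe gradient flow (SGF) for this purpose. Their main result~\cite[Thm.~III.6]{colot} gives local exponential convergence up to a residual proportional to the measurement and Jacobian errors. It assumes the linear independence constraint qualification (LICQ), strict complementarity, a positive definite Hessian of the power cost, positive semidefinite Hessians of the voltage maps, and a constant-rank condition for the quadratic program (QP) solved by the controller. These hypotheses exclude ordinary situations. LICQ fails when an inverter produces at its rating and the available power equals that rating. It also fails when a monitored leaf node without injection or shunt reaches a voltage limit together with its parent. The condition on the voltage maps fails already for a single resistive line (Section~\ref{sec:twobus}).

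\emph{Prior work}. The SGF is due to Allibhoy and Cort\'es~\cite{allibhoy}, who prove exponential stability by linearization under LICQ, strict complementarity, and a second-order condition. The approach of~\cite{colot} was carried over to neural approximations of the QP in~\cite{ajeyemi}, again with a locally Lipschitz QP solution map. The recent exponential stability theorem for matrix constraints in~\cite{gao} assumes nondegeneracy, strict complementarity, and a strong second-order condition. Global exponential rates for related flows are available for strongly convex or strongly monotone problems with affine constraints~\cite{monotone,zhang}. A discrete-time feedback scheme with linearized constraints is studied in~\cite{haberle}, and plant dynamics are included in~\cite{delim}. Without rank conditions, controllers defined by a strictly feasible QP need not be locally Lipschitz~\cite{robinson,mestres}, so the perturbation argument of~\cite{colot} is not available.

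The closest results for degenerate problems come from nonlinear programming. Anitescu~\cite{anitescu} showed that the Mangasarian--Fromovitz constraint qualification (MFCQ) and quadratic growth give R-linear convergence of an exact-penalty sequential quadratic programming method with exact data. For \emph{constant} perturbations, Robinson~\cite{robinson} proved a Lipschitz-type estimate under MFCQ and a second-order condition at every multiplier. Square-root behavior under weaker conditions is also classical~\cite{gauvin,bs,gfrerer}. These static results do not determine the response to time-varying errors, as Section~\ref{sec:periodic} shows.

\emph{Contributions}. We keep the controller of~\cite{colot} unchanged. For twice continuously differentiable data, regular device limits, and small errors, our contributions are the following.

\noindent\emph{(c1)} We show that a feasible point is practically locally exponentially stable if and only if it satisfies MFCQ and quadratic growth (Theorem~\ref{thm:main}). This holds for every barrier gain and for measurable time-varying errors. None of the five hypotheses listed above is needed.

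\noindent\emph{(c2)} Under these two conditions, we show that some barrier gain makes the residual linear in the measurement, Jacobian, and cost-gradient errors if and only if a min--max curvature is positive (Theorem~\ref{thm:linear}). An explicit threshold on the gain suffices. For smaller gains, periodic noise can cause a square-root residual even with a strongly convex cost and convex active constraints.

\noindent\emph{(c3)} We identify the decay rate when the barrier gain is large relative to the curvature of the problem. If, in addition, the voltage multipliers are unique, we find the exact first-order coefficient of the Jacobian error in the worst-case residual (Theorem~\ref{thm:gain}).

\noindent\emph{(c4)} We bound the voltage violations. We also extend the stability estimate to sampled implementations with small steps, and to compact components of sublevel sets on which MFCQ holds and which contain no other stationary point.

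To our knowledge, (c1)--(c3) are new, and so is the characterization of exponential stability under MFCQ for the error-free flow. The main tool is a nonsmooth Lyapunov function with two-sided quadratic bounds, which exact penalty functions generally lack. Overshoot constants and admissible radii are shown to exist but are not computed.

\section{Problem formulation}

\emph{Notation}. The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $J_g$ is the Jacobian of a map $g$. Inequalities between vectors are entrywise, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes positive constants that may change from one occurrence to the next.

\subsection{Distribution system model}

We use the model of~\cite{colot}. A feeder hosts $G$ DERs, whose active and reactive powers form the vector $u\in\R^n$, $n=2G$. The device limits define a compact set $\mathcal U=\{u:\ell(u)\le0\}$. The non-controllable loads are fixed. The high-voltage solution of the power flow equations gives the voltage magnitudes $H(u)\in\R^M$ at $M$ monitored nodes, for $u$ in an open set $\mathcal O\supset\mathcal U$. Our proofs use neither the parity of $n$ nor the physical origin of $H$.

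\subsection{OPF problem and optimality conditions}

Given costs $C_v,C_p$ and limits $\underline V<\bar V$, the OPF problem is
\begin{equation}\label{eq:opf}
\min_{u\in\mathcal O}\ f(u):=C_v(H(u))+C_p(u)\quad\text{s.t.}\quad g(u)\le0,
\end{equation}
where
\[
g(u):=\begin{bmatrix}H(u)-\bar V\mathbf 1\\ \underline V\mathbf 1-H(u)\\ \ell(u)\end{bmatrix},
\qquad
T:=\begin{bmatrix}I_M\\-I_M\\0\end{bmatrix}.
\]
The matrix $T$ records how the voltages enter the constraints. Let $\F$ be the feasible set. Fix $u^*\in\F$, and let $\I:=\{i:g_i(u^*)=0\}$. The next two assumptions are in force throughout.

\begin{assumption}[Smoothness]\label{as:smooth}
The maps $H$, $C_p$, and $\ell$ are continuously differentiable on $\mathcal O$, the gradient $\nabla C_v$ is locally Lipschitz, and $f$ and $g$ are twice continuously differentiable near $u^*$. \hfill$\Box$
\end{assumption}

\begin{assumption}[Regular device limits]\label{as:device}
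There is a vector $d$ with $\nabla\ell_j(u^*)^\top d<0$ whenever $\ell_j(u^*)=0$. \hfill$\Box$
\end{assumption}

Assumption~\ref{as:device} holds if the device limits are convex and can be met strictly. It is used only to prove that MFCQ is necessary.

Recall that \emph{MFCQ} holds at $u^*$ if some $\bar d$ satisfies $\nabla g_i(u^*)^\top\bar d<0$ for all $i\in\I$. \emph{Quadratic growth} holds if $f(u)\ge f(u^*)+k\|u-u^*\|^2$ for some $k>0$ and all $u\in\F$ near $u^*$. Define $L(u,\lambda):=f(u)+\lambda^\top g(u)$, $Q(\lambda):=\nabla^2_{uu}L(u^*,\lambda)$, and
\begin{align*}
\Lambda&:=\{\lambda\ge0:\nabla_uL(u^*,\lambda)=0,\ \lambda^\top g(u^*)=0\},\\
K&:=\{d:\nabla f(u^*)^\top d\le0,\ \nabla g_i(u^*)^\top d\le0\ \ \forall i\in\I\}.
\end{align*}

Suppose that $u^*$ is a Karush--Kuhn--Tucker (KKT) point at which MFCQ holds. Then $\Lambda$ is a nonempty polytope. To each multiplier we attach the vector of \emph{voltage prices}
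\[
\pi(\lambda):=\nabla C_v(H(u^*))+T^\top\lambda .
\]
Let $\Pi:=\pi(\Lambda)$ and let $D$ be the diameter of $\Pi$. Thus $D=0$ exactly when the multipliers of the voltage limits are unique, whether or not those of the device limits are. We use two curvatures:
\begin{align}
\mu&:=\min_{d\in K,\,\|d\|=1}\ \max_{\lambda\in\Lambda}\ d^\top Q(\lambda)d,\label{eq:mu}\\
\mu_v&:=\inf_{d\in K,\,\|d\|=1}\ \inf_{\pi\in\Pi}\ \max_{\lambda\in\Lambda,\,\pi(\lambda)=\pi}d^\top Q(\lambda)d.\label{eq:muv}
\end{align}
Both are $+\infty$ if $K=\{0\}$. We have $\mu_v\le\mu$, with equality if $D=0$. The following lemma is classical~\cite{bs}; a short proof is included in Appendix~\ref{ap:prelim}.

\begin{lemma}[Second-order conditions]\label{lem:second}
Let $u^*$ be a KKT point at which MFCQ holds.

\noindent(i) For every $d\in K$, $\bar e\in\R^M$, and $\epsilon>0$, there is $d'$ such that, for small $\tau>0$, the point $u=u^*+\tau d+\tau^2d'$ satisfies $g(u)+\tau^2T\bar e\le0$ and
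\[
\frac{f(u)-f(u^*)}{\tau^2}\le\max_{\lambda\in\Lambda}\Big\{\lambda^\top T\bar e+\tfrac12d^\top Q(\lambda)d\Big\}+\epsilon .
\]
(ii) The lower limit of $2(f(u)-f(u^*))/\|u-u^*\|^2$ as $u\to u^*$ in $\F$ equals $\mu$. In particular, quadratic growth holds if and only if $\mu>0$. \hfill$\Box$
\end{lemma}

\begin{problem}
Characterize the points $u^*$ that the feedback-based SGF renders practically locally exponentially stable, and determine how the residual error depends on the errors in the data used by the controller. \hfill$\Box$
\end{problem}

\section{Safe pursuit of degenerate OPF solutions}

\subsection{Feedback-based algorithm and error model}

Let $e$ be the error in the measured voltages, $\Omega$ the error in $J_H$, and $\gamma$ an error in $\nabla C_p$. Write $w=(e,\Omega,\gamma)$. With a gain $\eta>0$ and a barrier gain $\beta>0$, the closed loop is
\begin{equation}\label{eq:flow}
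\dot u=\eta F_\beta(u,w(t)),\qquad u(0)=u_0,
\end{equation}
where $F_\beta(u,w)$ is the minimizer of
\begin{align}
\min_\theta\ &\tfrac12\big\|\theta+\nabla C_p(u)+\gamma\nonumber\\
&\qquad+(J_H(u)+\Omega)^\top\nabla C_v(H(u)+e)\big\|^2\label{eq:qp}\\
\text{s.t.}\ &(J_g(u)+T\Omega)\theta\le-\beta(g(u)+Te).\nonumber
\end{align}
The setting of~\cite{colot} is the case $\gamma=0$. An error signal is \emph{admissible} if it is measurable and
\[
\|e(t)\|\le E_M,\qquad\|\Omega(t)\|\le E_J,\qquad\|\gamma(t)\|\le E_G .
\]
We set $E:=E_M+E_J+E_G$. State-dependent errors, such as those of a fixed linearized power flow model, are covered by evaluating them along the trajectory.

\begin{lemma}[Well-posedness]\label{lem:wp}
If MFCQ holds at $\bar u\in\F$, then on a neighborhood of $(\bar u,0)$ the QP~\eqref{eq:qp} is feasible, its multipliers are uniformly bounded, and $F_\beta$ is continuous. \hfill$\Box$
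\end{lemma}

The proof is in Appendix~\ref{ap:prelim}. By Carath\'eodory's theorem, absolutely continuous solutions of~\eqref{eq:flow} then exist locally. We do not claim that they are unique. Our estimates hold for all of them.

\subsection{Stability analysis and constraint satisfaction}

\begin{definition}\label{def:pes}
The point $u^*$ is \emph{practically locally exponentially stable} if there are $r,\bar E,C,c>0$ and a continuous function $\chi$ with $\chi(0)=0$ such that the following holds. Whenever $\|u_0-u^*\|\le r$ and $E\le\bar E$, the QP at $u_0$ is feasible for all admissible error values, solutions of~\eqref{eq:flow} exist, and every maximal solution is defined for all $t\ge0$ and satisfies
\begin{equation}\label{eq:pes}
\|u(t)-u^*\|\le C\exp(-c\eta t)\|u_0-u^*\|+\chi(E).
\end{equation}
If $\chi$ can be taken linear, we say that $u^*$ has a \emph{linear error bound}. \hfill$\Box$
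\end{definition}

The barrier gain limits the decay rate through the quantity
\[
\beta^\circ:=\begin{cases}+\infty,&\text{if }\I=\emptyset,\\ \beta,&\text{if }\I\ne\emptyset\text{ and $\Lambda$ is a singleton},\\ \beta/2,&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Practical local exponential stability]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:device} hold and let $\beta,\eta>0$. Then $u^*$ is practically locally exponentially stable if and only if MFCQ and quadratic growth hold at $u^*$.

In that case, for every $c\in(0,\min\{\mu,\beta^\circ\})$ there are $r,\bar E,C>0$ such that, for $\|u_0-u^*\|\le r$ and $E\le\bar E$,
\begin{align}
\|u(t)-u^*\|&\le C\exp(-c\eta t)\|u_0-u^*\|\nonumber\\
&\quad+C\big(E+\sqrt{DE_M}\big),\qquad t\ge0.\label{eq:main}
\end{align}
If $\mu<\beta^\circ$, then \eqref{eq:pes} fails for every $c>\mu$, even when $E=0$. \hfill$\triangle$
\end{theorem}

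The proof is in Appendix~\ref{ap:main}. It also shows that, under MFCQ, the error-free flow is locally exponentially stable at $u^*$ exactly when quadratic growth holds.

Jacobian errors always enter~\eqref{eq:main} linearly. If $D=0$, so do measurement errors, for every $\beta>0$. If $D>0$, a small measurement error can shift the multipliers of the QP from one voltage limit to another constraint, and so change the curvature seen by the controller. This is why~\eqref{eq:muv} takes the worst price vector, and then the best multiplier compatible with it.

\begin{theorem}[Linear error bound]\label{thm:linear}
Let MFCQ and quadratic growth hold at $u^*$, and let $L_Q:=\max_{\lambda\in\Lambda}\|Q(\lambda)\|$. There is a $\beta>0$ for which $u^*$ has a linear error bound if and only if $\mu_v>0$. More precisely:

\noindent(i) If $\mu_v>0$ and $\beta>2L_Q+L_Q^2/(4\mu_v)$, there are $r,\bar E,C,c>0$ such that, for $\|u_0-u^*\|\le r$ and $E\le\bar E$,
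\begin{equation}\label{eq:lin}
\|u(t)-u^*\|\le\exp(-c\eta t)\|u_0-u^*\|+CE .
\end{equation}
(ii) If $\mu_v<0$, there is $k>0$ with the following property. For every small $E_M>0$, some constant error $w=(e,0,0)$ with $\|e\|=E_M$ produces an equilibrium $u_e$ of~\eqref{eq:flow}, the same for all $\beta$, with $\|u_e-u^*\|\ge k\sqrt{E_M}$. Moreover, $u_e\to u^*$ as $E_M\to0$.

\noindent(iii) If $\mu_v=0$, there is no linear error bound for any $\beta$. \hfill$\triangle$
\end{theorem}

The proof is in Appendix~\ref{ap:linear}. Among our lower bounds, only the borderline case (iii) uses a nonzero error $\gamma$. The next result, proved in Appendix~\ref{ap:gain}, gives the exact first-order cost of an inaccurate Jacobian.

\begin{theorem}[Worst-case effect of Jacobian errors]\label{thm:gain}
Let MFCQ and quadratic growth hold at $u^*$. Suppose that $\Pi=\{\pi^*\}$, $K\ne\{0\}$, and $\beta^\circ\ge\mu/2$ (for instance, $\beta\ge\mu$). Fix $r$ as in Theorem~\ref{thm:main} and let $E_M=E_G=0$. Let $\Gamma(E_J)$ be the supremum of $\limsup_{t\to\infty}\|u(t)-u^*\|$ over all admissible errors and all solutions with $\|u_0-u^*\|\le r$. Then
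\[
\lim_{E_J\downarrow0}\frac{\Gamma(E_J)}{E_J}=\frac{\|\pi^*\|}{\mu}.
\]
\hfill$\triangle$
\end{theorem}

\begin{remark}[Comparison with the nondegenerate case]
{\rm Under LICQ and strict complementarity, $D=0$ and $K$ is a subspace, with orthogonal projector $P$. The error-free vector field has Jacobian $-PQ-\beta(I-P)$ at $u^*$. The quantities $e_1\le e_2$ of~\cite{colot} are the negatives of its extreme eigenvalues, so $e_1=\min\{\mu,\beta^\circ\}$. Theorem~\ref{thm:main} therefore recovers every rate $se_1$, $0<s<1$, obtained there, together with a linear error bound. The coefficient of $E_J$ in~\cite{colot} contains the factor $e_2/e_1^2$, which is at least $\beta/\mu^2$ when a constraint is active and $\beta\ge\mu$. By Theorem~\ref{thm:gain}, the true coefficient does not grow with $\beta$.

The overshoot $\sqrt{e_2/e_1}$ stated in~\cite{colot} cannot be used for our $C$, because the Jacobian need not be symmetric. Take $f=u_2+\frac12u_1^2+u_1u_2+u_2^2$, the single active constraint $u_2\ge0$, and $\beta=\eta=1$. Near the origin, $\dot u=-(u_1+u_2,u_2)$ and $e_1=e_2=1$. Yet $\frac{d}{dt}\|u\|=-\frac12\|u\|$ on the line $u_1=-u_2$. \hfill$\Box$}
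\end{remark}

\begin{corollary}[Voltage violations]\label{cor:safe}
In the setting of~\eqref{eq:main}, let $u_0\in\F$. Then $u(t)\in\mathcal U$ for all $t\ge0$, and no voltage limit is ever exceeded by more than
\[
E_M+CE_J\big(\|u_0-u^*\|+E+\sqrt{DE_M}\big).
\]
In the upper limit as $t\to\infty$, the term $\|u_0-u^*\|$ can be dropped. \hfill$\triangle$
\end{corollary}

With exact measurements and $\gamma=0$, the asymptotic violation is thus $O(E_J^2)$. The bound in~\cite[Lemma~III.7]{colot} involves instead the largest error of the linear model over $\mathcal U$. All corollaries are proved in Appendix~\ref{ap:cor}.

\subsection{Extensions}

\emph{Sampled implementation}. Our proofs rest on one-step inequalities, so they cover the update $u_{k+1}=u_k+hF_\beta(u_k,w_k)$.

\begin{corollary}[Small steps]\label{cor:euler}
Under their respective hypotheses, \eqref{eq:main} and~\eqref{eq:lin} hold for this update, with $\eta t$ replaced by $kh$, for all sufficiently small $h>0$. The constants do not depend on $h$. \hfill$\triangle$
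\end{corollary}

\emph{Distant initial setpoints}. The initial condition need not be close to $u^*$.

\begin{corollary}[Sublevel sets]\label{cor:region}
Let $\mathcal S\ni u^*$ be a compact connected component of a sublevel set of $f$ in $\F$. Suppose that MFCQ holds on $\mathcal S$, that $u^*$ is the only KKT point in $\mathcal S$, and that quadratic growth holds at $u^*$. Then \eqref{eq:main} holds for every $u_0\in\mathcal S$, for the same rates $c$ and suitable $C$ and $\bar E$. \hfill$\triangle$
\end{corollary}

\section{Examples}

The three examples are solved in closed form. In each of them $C_v=0$ and $\eta=1$, and all limits that are not mentioned are inactive.

\subsection{Square-root error on a two-bus feeder}\label{sec:twobus}

Connect one inverter, $u=(p,q)$, to a substation at unit voltage through a line of unit resistance. The power flow equation is $(\nu^2-p)^2+q^2=\nu^2$, where $\nu=H(u)$. Hence
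\[
H(p,q)^2=\tfrac12+p+\sqrt{\tfrac14+p-q^2}.
\]
Here $\partial^2H/\partial q^2<0$ everywhere, so the Hessian condition of~\cite{colot} fails at every operating point.

Let $\bar V=1.05$, $C_p=-p$, and $\ell=p^2+q^2-s^2$, with rating $s=\bar V(\bar V-1)$. At $u^*=(s,0)$ both the rating and the upper voltage limit are active. Their gradients are positive multiples of $(1,0)$, so MFCQ holds. Quadratic growth holds because $\|u-u^*\|^2\le2s(s-p)$ on $\mathcal U$. Theorem~\ref{thm:main} therefore applies. The cone $K$ is the $q$-axis. The multiplier supported on the voltage limit is the only one with its price, and its curvature along $K$ is negative. Thus $\mu_v<0$.

For a small sensor bias $e>0$, put $\nu=\bar V-e$ and
\[
p_e=\frac{s^2+\nu^4-\nu^2}{2\nu^2},\qquad q_e=\pm\sqrt{s^2-p_e^2}.
\]
At these points $\ell=0$ and $H+e=\bar V$. The two constraint gradients are positive multiples of $(p_e,q_e)$ and $(\nu^2-p_e,-q_e)$, whose sum is $-\nu^2\nabla C_p$. Both points are therefore equilibria. For $e=10^{-3}$ one finds $|q_e|\approx0.199\,s$. A bias of $0.001$ p.u.\ produces equilibria whose reactive power is about $20\%$ of the rating.

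\subsection{The rate $\beta/2$}

Consider an inverter with limits $p^2+q^2-1\le0$ and $p-1\le0$, and cost $C_p=-p$. At $u^*=(1,0)$, the multipliers of these limits satisfy $2\lambda_1+\lambda_2=1$. We have $D=0$ and $\mu=\mu_v=1$. Theorem~\ref{thm:main} gives a linear error bound for every $\beta$, although LICQ fails and $Q(\lambda)=0$ at one multiplier.

For $\beta\le2$, the curve $u(t)=(1,q_0\exp(-\beta t/2))$ is an error-free solution, with QP multipliers $(\beta/4,1-\beta/2)$. Hence $\beta/2$ cannot be increased in the definition of $\beta^\circ$. This solution starts slightly outside $\F$, which~\eqref{eq:main} allows.

\subsection{Amplification of periodic noise}\label{sec:periodic}

The last example is an abstract instance of~\eqref{eq:opf}. It shows that Theorem~\ref{thm:linear}(i) is false without a restriction on $\beta$. Let $u=(\xi,z)\in\R^2\times\R$, $C_p=z+\frac12\|u\|^2$, $\ell=-\xi$, and
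\begin{gather*}
H_j(u)=\bar V+\tfrac12\xi^\top(Q_j-I)\xi-z,\qquad j=1,2,\\
Q_1=\begin{bmatrix}4&-7\\-7&18\end{bmatrix},\qquad Q_2=\begin{bmatrix}18&-7\\-7&4\end{bmatrix}.
\end{gather*}
The origin is a KKT point at which MFCQ holds. Since $Q_j-I$ is positive definite, the active constraints are convex and $\mu_v\ge1$. Equilibria under constant errors do not depend on $\beta$. By Theorem~\ref{thm:linear}(i), those near the origin lie within $O(E)$ of it.

Now take $\beta=2$ and a small $k>0$. For $0\le t\le\frac12\ln2$, set
\[
z=0,\qquad\xi=k\,(7\tau-6\tau^2,\ 2\tau),\qquad\tau=\exp(-2t).
\]
This arc goes from $k(1,2)$ to $k(2,1)$. Along it $\xi_1\le2\xi_2$, and $\dot\xi=\max\{-Q_1\xi,-2\xi\}$ entrywise. Choose $\Omega=0$, $\gamma=0$, and
\[
e_j=-\tfrac12\xi^\top(Q_j-I)(\xi+\dot\xi),\qquad j=1,2.
\]
Then $\theta=(\dot\xi,0)$ meets both upper voltage constraints of~\eqref{eq:qp} with equality. It solves the QP, with voltage multipliers $(1,0)$ and device multipliers $\dot\xi+Q_1\xi\ge0$. Exchanging the indices $1$ and $2$ gives an arc back to $k(1,2)$. We obtain a periodic solution with $\|u(t)\|\ge k$ and $E_M=O(k^2)$. So there is no linear error bound for $\beta=2$, even though constant errors have only a linear effect on the equilibria.

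\section{Conclusions}

For smooth OPF problems with regular device limits, MFCQ and quadratic growth are necessary and sufficient for practical local exponential stability of the feedback-based SGF. Under these conditions, small Jacobian errors have at most a linear effect. Measurement errors can have a square-root effect when the voltage multipliers are not unique, and a linear error bound can be restored by tuning exactly when $\mu_v>0$. The threshold on $\beta$ in Theorem~\ref{thm:linear} is sufficient but is not claimed to be the smallest one. Finding the smallest threshold, and computing admissible error levels for a given feeder, remain open.

\appendix

We rescale time so that $\eta=1$, and normalize $f(u^*)=0$. Write $x:=u-u^*$, $\|w\|:=\|e\|+\|\Omega\|+\|\gamma\|$, and $\sigma:=\|x\|+\|w\|$. Unless another variable is indicated, $O(\cdot)$ and $o(\cdot)$ refer to $\sigma\to0$. They are uniform in the multipliers involved.

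The constraints of~\eqref{eq:qp} are affine. Hence $\theta=F_\beta(u,w)$ if and only if there is $\lambda\ge0$ such that
\begin{gather}
\theta+\nabla f(u)+a+(J_g(u)+T\Omega)^\top\lambda=0,\label{eq:k1}\\
\rho:=g(u)+Te+\tfrac1\beta(J_g(u)+T\Omega)\theta\le0,\quad\lambda^\top\rho=0,\label{eq:k2}
\end{gather}
where
\begin{align}
a&:=\gamma+(J_H(u)+\Omega)^\top\nabla C_v(H(u)+e)\nonumber\\
&\qquad-J_H(u)^\top\nabla C_v(H(u))\nonumber\\
&\phantom{:}=\gamma+\Omega^\top\nabla C_v(H(u^*))+O(\|e\|+\sigma^2).\label{eq:a}
\end{align}
In particular, $F_\beta(u,0)=0$ exactly at the KKT points of~\eqref{eq:opf}.

\subsection{Proofs of Lemmas~\ref{lem:second} and~\ref{lem:wp}}\label{ap:prelim}

\emph{Lemma~\ref{lem:second}}. (i) Consider the linear program of minimizing $\nabla f(u^*)^\top d'+\frac12d^\top\nabla^2f(u^*)d$ over $d'$, subject to
\[
\nabla g_i(u^*)^\top d'+\tfrac12d^\top\nabla^2g_i(u^*)d+(T\bar e)_i\le0,\quad i\in\I.
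\]
Its dual feasible set is the nonempty polytope $\Lambda$, so its value is attained and equals the stated maximum. Add a small multiple of the MFCQ direction to a minimizer. The constraints become strict, and the cost rises by less than $\epsilon$. Since $d\in K$, the terms of order $\tau$ in the Taylor expansions of $f$ and of $g_i$, $i\in\I$, are nonpositive. The inactive constraints hold by continuity. This proves (i).

(ii) Part (i) with $\bar e=0$ shows that the lower limit is at most $\mu$. Conversely, take feasible points tending to $u^*$ along which the quotient is bounded above and $x/\|x\|\to d$. Then $d\in K$. For each $\lambda\in\Lambda$ we have $f(u)\ge L(u,\lambda)=\frac12x^\top Q(\lambda)x+o(\|x\|^2)$. So the lower limit along this sequence is at least $\mu$. \hfill$\blacksquare$

\emph{Lemma~\ref{lem:wp}}. Scale the MFCQ direction so that $J_g(\bar u)\bar d+\beta g(\bar u)<0$. Near $(\bar u,0)$, the vector $\bar d$ satisfies every constraint of~\eqref{eq:qp} with slack at least some $k>0$. The minimizer $\theta$ exists and is unique. It is bounded because its cost is at most that of $\bar d$. Multiplying~\eqref{eq:k1} by $\theta-\bar d$ and using~\eqref{eq:k2} gives
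\[
k\,\mathbf 1^\top\lambda\le(\theta+\nabla f(u)+a)^\top(\bar d-\theta),
\]
so $\lambda$ is bounded. Conditions~\eqref{eq:k1}--\eqref{eq:k2} pass to limits. Boundedness and uniqueness of $\theta$ then imply continuity. \hfill$\blacksquare$

\subsection{A dissipation inequality}\label{ap:diss}

In this subsection $u^*$ is a KKT point at which MFCQ holds. Quadratic growth is \emph{not} assumed. Let $(\theta,\lambda)$ solve~\eqref{eq:k1}--\eqref{eq:k2}. By Lemma~\ref{lem:wp}, $\theta\to0$ as $\sigma\to0$. Hence $\rho_i<0$ and $\lambda_i=0$ for $i\notin\I$ when $\sigma$ is small. In local computations we therefore keep only the rows of $g$, $T$, $\rho$, and $\lambda$ indexed by $\I$, and we put $A:=J_g(u^*)$.

We use Hoffman's bound~\cite{hoffman}: for a fixed consistent system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the violation at that point. Estimates such as~\eqref{eq:calm} below are standard in degenerate nonlinear programming; compare~\cite{robinson,anitescu}.

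\begin{applemma}\label{lem:local}
For small $\sigma$ there is $\bar\lambda\in\Lambda$ with $\bar\lambda^\top\rho=0$ such that $\delta:=\lambda-\bar\lambda$, $y:=x+\theta/\beta$, and $b:=\gamma+\Omega^\top\pi(\bar\lambda)$ satisfy
\begin{gather}
\|\theta\|+\|\delta\|=O(\sigma),\label{eq:calm}\\
\dist(y,K)=O(\|e\|+\sigma^2),\label{eq:yK}\\
\delta^\top Ay=O(\sigma\|e\|+\sigma^3),\label{eq:dAy}\\
\theta+Q(\bar\lambda)x+A^\top\delta+b=O(\|e\|)+o(\sigma).\label{eq:stat}
\end{gather}
\end{applemma}

\begin{proof}
Let $S$ be the support of $\lambda$, and let $\Lambda_S$ be the set of elements of $\Lambda$ supported in $S$. If a support $S$ occurs for arbitrarily small $\sigma$, then $\Lambda_S\ne\emptyset$, by boundedness of $\lambda$ and passage to the limit in~\eqref{eq:k1}. There are finitely many supports, so $\Lambda_S\ne\emptyset$ whenever $\sigma$ is small.

Consider the following linear system in $(\theta',\lambda')$:
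\begin{gather*}
\theta'+\nabla f(u^*)+A^\top\lambda'=0,\qquad A\theta'\le0,\\
(A\theta')_S=0,\qquad\lambda'\ge0,\qquad\lambda'_{\I\setminus S}=0.
\end{gather*}
Every solution satisfies $\|\theta'\|^2=-\nabla f(u^*)^\top\theta'\le0$, since $u^*$ is a KKT point and $A\theta'\le0$. The solution set is thus $\{0\}\times\Lambda_S$. The bounded pair $(\theta,\lambda)$ violates the system by $O(\sigma)$. Hoffman's bound gives $\bar\lambda\in\Lambda_S$ satisfying~\eqref{eq:calm}. Since $\rho_S=0$, we have $\bar\lambda^\top\rho=0$.

By~\eqref{eq:calm}, $Ay=\rho+O(\|e\|+\sigma^2)$. Thus the positive part of $Ay$, the vector $(Ay)_S$, and $\nabla f(u^*)^\top y=-\bar\lambda^\top Ay$ are all $O(\|e\|+\sigma^2)$. Hoffman's bound for $K$ gives~\eqref{eq:yK}. Since $\delta$ is supported in $S$, we also get~\eqref{eq:dAy}. Finally, \eqref{eq:stat} follows from~\eqref{eq:k1}, \eqref{eq:a}, \eqref{eq:calm}, and $\nabla_uL(u,\bar\lambda)=Q(\bar\lambda)x+o(\|x\|)$.
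\end{proof}

Define
\begin{gather*}
W(u):=\max_{\lambda'\in\Lambda}L(u,\lambda'),\qquad z(x):=\dist(x,K),\\
V_{c,\kappa}(u):=W(u)-\tfrac c2\|x\|^2+\kappa z(x)^2 .
\end{gather*}
The function $V_{c,\kappa}$ is locally Lipschitz, and $V_{c,\kappa}=O(\|x\|^2)$ because
\begin{equation}\label{eq:W}
W(u)=\tfrac12\max_{\lambda'\in\Lambda}x^\top Q(\lambda')x+o(\|x\|^2).
\end{equation}
Let $\bar\pi:=\max_{\pi\in\Pi}\|\pi\|$.

\begin{applemma}\label{lem:diss}
Let $0<c<\beta^\circ$ and $\epsilon>0$. For every sufficiently large $\kappa$ there are $\sigma_0,h_0,C>0$ such that $V=V_{c,\kappa}$ satisfies, for $\sigma\le\sigma_0$ and $0<h\le h_0$,
\begin{align}
&\frac{V(u+h\theta)-V(u)}{h}+2cV(u)\le\tfrac14(\|\gamma\|+\bar\pi\|\Omega\|)^2\nonumber\\
&\qquad+\beta D\|e\|+\epsilon\sigma^2+C(\|e\|^2+D^2\|\Omega\|^2).\label{eq:diss}
\end{align}
\end{applemma}

\begin{proof}
Take $h\le1/\beta$. Let $\mathcal R$ denote any term of size
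\[
O\big(\sigma(\|e\|+D\|\Omega\|)\big)+O(h\sigma^2)+o(\sigma^2).
\]
For $\lambda'\in\Lambda$, put $\Delta(\lambda'):=W(u)-L(u,\lambda')\ge0$. Let $\bar\Delta:=\Delta(\bar\lambda)$ and $\zeta:=-\delta^\top Ax$.

\emph{Step 1: the change in $W$.} Multiplying~\eqref{eq:k1} by $\theta$ and using $\lambda^\top\rho=0$ gives
\[
\nabla f(u)^\top\theta=-\|\theta\|^2-a^\top\theta+\beta\lambda^\top(g(u)+Te).
\]
For any $\lambda'\in\Lambda$ we have $\lambda'^\top\rho\le0$, and therefore
\begin{align*}
\nabla_uL(u,\lambda')^\top\theta&\le-\|\theta\|^2-(a+\Omega^\top T^\top\lambda')^\top\theta\\
&\quad+\beta(\bar\lambda-\lambda'+\delta)^\top(g(u)+Te).
\end{align*}
By~\eqref{eq:a}, \eqref{eq:calm}, and $\|T^\top(\bar\lambda-\lambda')\|\le D$,
\begin{align*}
(a+\Omega^\top T^\top\lambda')^\top\theta&=b^\top\theta+\mathcal R,\\
(\bar\lambda-\lambda')^\top(g(u)+Te)&\le\Delta(\lambda')-\bar\Delta+D\|e\|,\\
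\delta^\top(g(u)+Te)&=-\zeta+\mathcal R.
\end{align*}
Taylor's formula gives
\begin{align*}
L(u+h\theta,\lambda')&=W(u)-\Delta(\lambda')\\
&\quad+h\nabla_uL(u,\lambda')^\top\theta+O(h^2\sigma^2).
\end{align*}
After substitution, $\Delta(\lambda')$ has the coefficient $-(1-h\beta)\le0$ and can be discarded. Maximizing over $\lambda'$ yields
\begin{align}
\frac{W(u+h\theta)-W(u)}{h}&\le-\|\theta\|^2-b^\top\theta-\beta\bar\Delta-\beta\zeta\nonumber\\
&\quad+\beta D\|e\|+\mathcal R.\label{eq:s1}
\end{align}

\emph{Step 2: completing the square.} We have $2W(u)=2\bar\Delta+x^\top Q(\bar\lambda)x+o(\sigma^2)$. Multiplying~\eqref{eq:stat} by $x$ then gives
\begin{equation}\label{eq:s2}
2W(u)=2\bar\Delta-\theta^\top x+\zeta-b^\top x+\mathcal R.
\end{equation}
Let $U:=W-\frac c2\|x\|^2$. Add $c$ times~\eqref{eq:s2} to~\eqref{eq:s1}, and include the contribution $-cx^\top\theta-c^2\|x\|^2+O(h\sigma^2)$ of the quadratic term. This gives
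\begin{align}
&\frac{U(u+h\theta)-U(u)}{h}+2cU(u)\nonumber\\
&\quad\le-\|\theta+cx\|^2-b^\top(\theta+cx)-(\beta-2c)\bar\Delta\nonumber\\
&\qquad-(\beta-c)\zeta+\beta D\|e\|+\mathcal R\nonumber\\
&\quad\le\tfrac14\|b\|^2-(\beta-c)\zeta+\beta D\|e\|+\mathcal R.\label{eq:s3}
\end{align}
In the last line we used that either $c<\beta/2$, or $\Lambda$ is a singleton and $\bar\Delta=0$.

\emph{Step 3: the distance to $K$.} If $\I=\emptyset$, then $\zeta=0$ and $z\equiv0$, and this step is not needed. Otherwise $c<\beta$. The vector $A^\top\delta=A^\top\lambda+\nabla f(u^*)$ has a nonpositive inner product with every element of $K$. Subtracting from $x$ its projection onto $K$, we obtain
\[
-\zeta\le\|A^\top\delta\|\,z(x)\le C_1\sigma z(x),
\]
where $C_1$ does not depend on $\kappa$. Next, $x+h\theta=(1-h\beta)x+h\beta y$ and $z$ is convex, so $z(x+h\theta)\le(1-h\beta)z(x)+h\beta z(y)$. Squaring and using~\eqref{eq:yK},
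\[
\frac{z(x+h\theta)^2-z(x)^2}{h}+2cz(x)^2\le-2(\beta-c)z(x)^2+\mathcal R.
\]
Add $\kappa$ times this inequality to~\eqref{eq:s3}. The terms in $\zeta$ and $z$ are together at most
\[
(\beta-c)\big(C_1\sigma z(x)-2\kappa z(x)^2\big)\le\frac{(\beta-c)C_1^2}{8\kappa}\sigma^2,
\]
which is at most $\epsilon\sigma^2/2$ for large $\kappa$.

Fix such a $\kappa$. By Young's inequality, for small $\sigma_0$ and $h_0$ the remainder terms are at most $\epsilon\sigma^2/2+C(\|e\|^2+D^2\|\Omega\|^2)$. Since $\|b\|\le\|\gamma\|+\bar\pi\|\Omega\|$, this proves~\eqref{eq:diss}.
\end{proof}

Since $V$ is locally Lipschitz, $V(u(t))$ is locally absolutely continuous along any solution. For almost every $t$, its derivative is the limit as $h\downarrow0$ of the quotient in~\eqref{eq:diss}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\emph{Sufficiency and the estimate}. Under MFCQ and quadratic growth, $u^*$ is a local minimizer and hence a KKT point. By Lemma~\ref{lem:second}, $\mu>0$. Choose numbers
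\begin{gather*}
0<c<c'<\min\{\mu,\beta^\circ\},\qquad c'<m<m'<\mu,\\
0<\epsilon\le\tfrac12(c'-c)(m-c').
\end{gather*}
The unit vectors $d$ with $\max_{\lambda\in\Lambda}d^\top Q(\lambda)d\le m'$ form a compact set disjoint from $K$, on which $z$ is bounded away from zero. So, for large $\kappa$,
\[
\max_{\lambda\in\Lambda}x^\top Q(\lambda)x+2\kappa z(x)^2\ge m'\|x\|^2\quad\text{for all }x.
\]
Take $\kappa$ large enough also for Lemma~\ref{lem:diss}, applied with $c'$ and $\epsilon$, and let $V=V_{c',\kappa}$. By~\eqref{eq:W}, near $u^*$,
\begin{equation}\label{eq:sand}
\tfrac12(m-c')\|x\|^2\le V(u)\le C\|x\|^2 .
\end{equation}
It follows that $\epsilon\sigma^2\le2(c'-c)V+2\epsilon E^2$. For small $\sigma$ and $h$, \eqref{eq:diss} now gives
\begin{equation}\label{eq:step}
V(u+h\theta)\le(1-2ch)V(u)+h\Xi,
\end{equation}
where
\[
\Xi:=\tfrac14(E_G+\bar\pi E_J)^2+\beta DE_M+2\epsilon E^2+C(E_M^2+D^2E_J^2).
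\]
Thus $\dot V\le-2cV+\Xi$ almost everywhere, as long as the solution stays in a fixed small closed ball about $u^*$ and $E$ is small. Integrating and using~\eqref{eq:sand},
\begin{equation}\label{eq:explicit}
\|x(t)\|\le C\exp(-ct)\|x(0)\|+\sqrt{\frac{\Xi}{c(m-c')}} .
\end{equation}
For small $r$ and $\bar E$, the right side is less than half the radius of that ball. The solution therefore never reaches the boundary of the ball. By Lemma~\ref{lem:wp} it extends to all $t\ge0$. This proves~\eqref{eq:main}, and hence~\eqref{eq:pes}.

\emph{Necessity of MFCQ}. Suppose that Definition~\ref{def:pes} holds. With $E=0$ and $u_0=u^*$ the solution is constant, so $u^*$ is a KKT point. Choose a small $e$ that is positive at the nodes where the upper limit is active, and negative at those where the lower limit is active. The QP at $(u^*,(e,0,0))$ has a feasible point $\theta$. Then $\nabla g_i(u^*)^\top\theta$ is negative for the active voltage limits and nonpositive for the active device limits. Adding a small multiple of the vector in Assumption~\ref{as:device} gives an MFCQ direction.

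\emph{Necessity of quadratic growth, and the rate}. Suppose that~\eqref{eq:pes} holds for $E=0$ with constants $C_0$ and $c_0$. We claim that
\begin{equation}\label{eq:conv}
\mu\ge\min\{c_0,\beta^\circ\}.
\end{equation}
If not, choose $c$ with $\max\{\mu,0\}<c<\min\{c_0,\beta^\circ\}$, and $\epsilon>0$ with $\epsilon C_0^2<(c-\mu)(c_0-c)$. Take $V=V_{c,\kappa}$ from Lemma~\ref{lem:diss}. Let $d$ attain the minimum in~\eqref{eq:mu}, and start an error-free solution at $u_0=u^*+\tau d$, with $\tau>0$ small. By~\eqref{eq:W}, $V(u_0)=\frac12(\mu-c)\tau^2+o(\tau^2)$. By~\eqref{eq:pes}, the solution stays where~\eqref{eq:diss} holds, and
\[
\frac{d}{dt}\big(\exp(2ct)V\big)\le\epsilon C_0^2\tau^2\exp(-2(c_0-c)t).
\]
Moreover, $\exp(2ct)V\to0$, because $V=O(\|x\|^2)$ and $c<c_0$. Integration over $[0,\infty)$ gives
\[
0\le\frac{\tau^2}{2}\Big(\mu-c+\frac{\epsilon C_0^2}{c_0-c}\Big)+o(\tau^2),
\]
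which is false for small $\tau$. This proves~\eqref{eq:conv}. Hence $\mu>0$, and quadratic growth follows from Lemma~\ref{lem:second}. If $\mu<\beta^\circ$, then~\eqref{eq:conv} also forces $c_0\le\mu$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:linear}}\label{ap:linear}

\emph{(i)} Choose a finite $m\in(0,\mu_v]$ with $4m(\beta-2L_Q)>L_Q^2$. We use the notation of Lemma~\ref{lem:local}, with $v:=\theta/\beta=y-x$ and $\bar Q:=Q(\bar\lambda)$. Here $\mathcal R$ denotes any term of size $O(\sigma\|w\|)+o(\sigma^2)$.

Apply~\eqref{eq:muv} to the projection of $y$ onto $K$, and use~\eqref{eq:yK}. This gives $\lambda'\in\Lambda$ with $\pi(\lambda')=\pi(\bar\lambda)$ and
\[
y^\top Q(\lambda')y\ge m\|y\|^2+\mathcal R.
\]
The function $\phi:=(\lambda'-\bar\lambda)^\top g$ vanishes at $u^*$ together with its gradient. Its Hessian there is $B:=Q(\lambda')-\bar Q$. Since $T^\top(\lambda'-\bar\lambda)=0$, the errors $e$ and $\Omega$ cancel in the inequality $(\lambda'-\bar\lambda)^\top\rho\le0$. That inequality reads
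\[
0\ge\phi(u)+\nabla\phi(u)^\top v=\tfrac12\big(y^\top By-v^\top Bv\big)+o(\sigma^2).
\]
As $\|B\|\le2L_Q$, we obtain
\[
y^\top\bar Qy\ge m\|y\|^2-2L_Q\|v\|^2+\mathcal R.
\]
Multiplying~\eqref{eq:stat} by $y$ and using~\eqref{eq:dAy} gives $y^\top\theta=-y^\top\bar Qx+\mathcal R$. Since $x=y-v$,
\begin{align*}
x^\top\theta&=-y^\top\bar Qy+y^\top\bar Qv-\beta\|v\|^2+\mathcal R\\
&\le-m\|y\|^2+L_Q\|y\|\|v\|-(\beta-2L_Q)\|v\|^2+\mathcal R.
\end{align*}
By the choice of $m$, this quadratic form in $(\|y\|,\|v\|)$ is negative definite. Since $\|x\|\le\|y\|+\|v\|$, there is $c>0$ with $x^\top\theta\le-2c\|x\|^2+\mathcal R$. By Young's inequality and~\eqref{eq:calm}, for small $\sigma$ and $h$,
\begin{equation}\label{eq:step2}
\|x+h\theta\|^2\le(1-2ch)\|x\|^2+hCE^2 .
\end{equation}
The argument following~\eqref{eq:step}, with $\|x\|^2$ in place of $V$, gives~\eqref{eq:lin}.

\emph{(ii)} We use a comparison of optimal values of the kind familiar from sensitivity analysis~\cite{gauvin,bs}. There is a unit vector $d\in K$ for which the concave function
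\[
\pi\mapsto\max\{d^\top Q(\lambda)d:\lambda\in\Lambda,\ \pi(\lambda)=\pi\}
\]
is negative somewhere on $\Pi$. It is then negative at a vertex $\pi_0$ of $\Pi$. Since $\mu_v<\mu$, the polytope $\Pi$ is not a singleton. Choose $\bar e\ne0$ such that $\pi_0$ is the only maximizer of $\pi^\top\bar e$ over $\Pi$. After multiplying $\bar e$ by a large constant, there is $\alpha>0$ with
\begin{equation}\label{eq:gap}
\max_{\lambda\in\Lambda}\big\{\pi(\lambda)^\top\bar e+\tfrac12d^\top Q(\lambda)d\big\}\le\pi_0^\top\bar e-3\alpha .
\end{equation}
Indeed, it suffices to check the finitely many vertices of $\Lambda$. Those with $\pi(\lambda)=\pi_0$ have $d^\top Q(\lambda)d<0$. For the others, the scaling makes $(\pi(\lambda)-\pi_0)^\top\bar e$ as negative as we wish.

Let $\mathcal B$ be a small closed ball about $u^*$ such that $u^*$ is the only minimizer of $f$ on $\F\cap\mathcal B$. For $\tau>0$, define on $\mathcal B$
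\begin{align*}
f_\tau(u)&:=C_p(u)+C_v(H(u)+\tau^2\bar e)\\
&\phantom{:}=f(u)+\tau^2\nabla C_v(H(u^*))^\top\bar e+O(\tau^2\|x\|+\tau^4).
\end{align*}
Minimize $f_\tau$ over $\{u\in\mathcal B:g(u)+\tau^2T\bar e\le0\}$. By Lemma~\ref{lem:second}(i) and~\eqref{eq:gap}, for small $\tau$ this set is nonempty, and a minimizer $u_\tau=u^*+x_\tau$ satisfies
\begin{equation}\label{eq:up}
f_\tau(u_\tau)\le\tau^2(\pi_0^\top\bar e-2\alpha).
\end{equation}
Every cluster point of $u_\tau$ as $\tau\to0$ lies in $\F\cap\mathcal B$ and has $f\le0$. So $u_\tau\to u^*$. For small $\tau$, the point $u_\tau$ is interior to $\mathcal B$ and MFCQ holds there for the perturbed constraints. It is therefore a KKT point of the perturbed problem. By~\eqref{eq:k1}--\eqref{eq:k2}, it is an equilibrium for $w=(\tau^2\bar e,0,0)$ and every $\beta$.

Take $\lambda_0\in\Lambda$ with $\pi(\lambda_0)=\pi_0$. Then
\begin{align*}
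f_\tau(u_\tau)&\ge f_\tau(u_\tau)+\lambda_0^\top(g(u_\tau)+\tau^2T\bar e)\\
&=L(u_\tau,\lambda_0)+\tau^2\pi_0^\top\bar e+o(\tau^2)\\
&\ge-C\|x_\tau\|^2+\tau^2\pi_0^\top\bar e+o(\tau^2).
\end{align*}
Together with~\eqref{eq:up}, this gives $C\|x_\tau\|^2\ge\alpha\tau^2$ for small $\tau$. Setting $\tau^2=E_M/\|\bar e\|$ proves (ii). These constant solutions rule out a linear error bound.

\emph{(iii)} Suppose that~\eqref{eq:pes} holds with $\chi(E)=C_2E$. Choose $\epsilon\in(0,\mu)$ with $C_2\epsilon<1$. Replacing $C_p$ by $C_p-\frac\epsilon2\|x\|^2$ leaves $\Lambda$, $K$, and $\Pi$ unchanged, and lowers $\mu$ and $\mu_v$ by $\epsilon$. Part (ii) applies to the modified problem. It gives points $u_\tau\to u^*$ with $\|x_\tau\|\ge k\tau$ for some $k>0$. They are equilibria of the original controller for $w=(\tau^2\bar e,0,-\epsilon x_\tau)$. Letting $t\to\infty$ in~\eqref{eq:pes} gives $(1-C_2\epsilon)\|x_\tau\|\le C_2\tau^2\|\bar e\|$, which is false for small $\tau$. \hfill$\blacksquare$

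\subsection{Proof of Theorem~\ref{thm:gain}}\label{ap:gain}

\emph{Upper bound}. By~\eqref{eq:main}, every solution considered eventually stays within $O(E_J)$ of $u^*$. For any fixed choice of $c,c',m,\epsilon$ as in Appendix~\ref{ap:main} and for small $E_J$, we may therefore apply~\eqref{eq:explicit} from a later initial time. Here $\Xi=(\frac14\|\pi^*\|^2+2\epsilon)E_J^2$, so
\[
\limsup_{E_J\downarrow0}\frac{\Gamma(E_J)^2}{E_J^2}\le\frac{\frac14\|\pi^*\|^2+2\epsilon}{c(m-c')} .
\]
Let $c,c'\uparrow\mu/2$, $m\uparrow\mu$, and $\epsilon\downarrow0$. This is allowed because $\mu/2\le\beta^\circ$. The right side tends to $\|\pi^*\|^2/\mu^2$.

\emph{Lower bound}. We may assume $\pi^*\ne0$. Let $d$ attain the minimum in~\eqref{eq:mu}. With $\mathcal B$ as in Appendix~\ref{ap:linear}, let $u_\tau$ minimize $f(u)-\tau\mu d^\top x$ over $\F\cap\mathcal B$. Then $u_\tau\to u^*$ as $\tau\downarrow0$. By Lemma~\ref{lem:second}(i), the minimum is at most $-\frac12\mu\tau^2+o(\tau^2)$. By Lemma~\ref{lem:second}(ii), it is at least $\frac12(\mu-o(1))\|x_\tau\|^2-\tau\mu\|x_\tau\|$. Hence $\|x_\tau\|/\tau$ is bounded, and $(\|x_\tau\|/\tau-1)^2\to0$.

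For small $\tau$, MFCQ provides a multiplier $\lambda_\tau$ at $u_\tau$, with $\nabla_uL(u_\tau,\lambda_\tau)=\tau\mu d$. It is a multiplier of the QP at $(u_\tau,(0,0,-\tau\mu d))$, so $\dist(\lambda_\tau,\Lambda)\to0$ by~\eqref{eq:calm}. Consequently,
\[
\pi_\tau:=\nabla C_v(H(u_\tau))+T^\top\lambda_\tau\to\pi^* .
\]
Set $\Omega_\tau:=-\tau\mu\,\pi_\tau d^\top/\|\pi_\tau\|^2$. Then $\Omega_\tau^\top\pi_\tau=-\tau\mu d$. So $(0,\lambda_\tau)$ solves~\eqref{eq:k1}--\eqref{eq:k2} for $w=(0,\Omega_\tau,0)$, and $u_\tau$ is an equilibrium for this error. Given $\epsilon\in(0,1)$, take $\tau=(1-\epsilon)\|\pi^*\|E_J/\mu$. For small $E_J$ we have $\|\Omega_\tau\|=\tau\mu/\|\pi_\tau\|\le E_J$, and so $\Gamma(E_J)\ge\|x_\tau\|=(1+o(1))\tau$. Letting $\epsilon\downarrow0$ completes the proof. \hfill$\blacksquare$

\subsection{Proofs of the corollaries}\label{ap:cor}

\emph{Corollary~\ref{cor:safe}}. By~\eqref{eq:k2}, the device limits satisfy $\dot g_i\le-\beta g_i$. The voltage limits satisfy $\dot g_i\le-\beta g_i+\beta E_M+E_J\|\theta\|$. By~\eqref{eq:calm}, $\|\theta\|\le C(\|x\|+E)$. Insert~\eqref{eq:main} and integrate. \hfill$\blacksquare$

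\emph{Corollary~\ref{cor:euler}}. Take $2ch\le1$ and $h$ small enough for~\eqref{eq:step}. By~\eqref{eq:calm}, for small $\sigma$ the point $u+h\theta$ lies where~\eqref{eq:sand} holds. For small $r$ and $\bar E$, induction on~\eqref{eq:step} gives
\[
V(u_k)\le(1-2ch)^kV(u_0)+\Xi/(2c)
\]
and keeps the iterates where~\eqref{eq:step} holds. Now use~\eqref{eq:sand} and $1-2ch\le\exp(-2ch)$. The same induction applies to~\eqref{eq:step2}. \hfill$\blacksquare$

\emph{Corollary~\ref{cor:region}}. Take $r$ from Theorem~\ref{thm:main}. By Lemma~\ref{lem:wp}, there is a compact neighborhood $\mathcal N$ of $\mathcal S$ on which $F_\beta$ is continuous and bounded for small $w$. An error-free solution starting in $\mathcal S$ satisfies $\dot g\le-\beta g$, so it remains feasible. It also satisfies $\dot f=-\|\theta\|^2+\beta\lambda^\top g\le-\|\theta\|^2$, so it remains in $\mathcal S$. On $\{u\in\mathcal S:\|x\|\ge r/2\}$, the norm $\|\theta\|$ is bounded away from zero. Hence every such solution enters $\{\|x\|<r/2\}$ before a common time $t_1$.

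We claim that, for small $E$, every solution starting in $\mathcal S$ reaches $\{\|x\|\le r\}$ by time $t_1$ without first reaching $\partial\mathcal N$. Otherwise, take counterexamples with $E\to0$. Stop each at time $t_1$ or on reaching $\partial\mathcal N$, whichever comes first. These curves are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and continuity of $F_\beta$, a subsequence converges, together with its stopping times, to an error-free solution that starts in $\mathcal S$ and avoids $\{\|x\|<r\}$. This solution either reaches $\partial\mathcal N$ or lasts until $t_1$. Both cases contradict the previous paragraph.

Apply Theorem~\ref{thm:main} from the entrance time. If $\|x(0)\|\ge r$, then until that time $\|x(t)\|\le r^{-1}\operatorname{diam}(\mathcal N)\|x(0)\|$. Enlarging $C$ by a factor that depends only on this constant and on $\exp(ct_1)$ gives~\eqref{eq:main}. \hfill$\blacksquare$

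\end{document}
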